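\documentclass[reqno]{amsart}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\KL}{KL}
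\newcommand{\step}[2]{\par\smallskip\noindent\textit{Step #1: #2.}\ }

\begin{document}

\title[Ordinal Harmonic Games]{Ordinal Harmonic Games:\\
A Sharp Threshold in the Number of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A finite game without ties has the preferences of a potential game exactly when its preference graph is acyclic.
We ask the corresponding question for harmonic games.
Strong connectivity of the graph is necessary, and we show that its sufficiency is governed by a sharp threshold:
among large strongly connected preference graphs with $N$ players and $k$ actions each, the proportion realized by a harmonic game tends to $0$ if $N\le(1-\eps)k/\log k$, and to $1$ if $N\ge(1+\eps)k/\log k$.
Above the threshold, sinks and sources are asymptotically the only obstructions, so a fraction $e^{-2}+o(1)$ of all preference graphs are harmonic.
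The same threshold decides whether a typical game has the preferences of a zero-sum game.
As a consequence, above the threshold, almost every graph without sinks and sources admits payoffs under which all follow-the-regularized-leader dynamics are Poincar\'e recurrent.
The proof converts the realizability problem into a question on the rank of a linear system built from the cycles of random permutations, and then determines that rank.
\end{abstract}

\maketitle

\section{Introduction}

A modeler usually knows which deviations a player prefers with far more confidence than she knows how much they are worth.
The first kind of information is recorded by the game's \emph{preference graph}, whose arcs are the profitable unilateral deviations \cite{BS25}.
Whenever a class of games is defined by an identity between payoffs, it is therefore natural to ask what the identity says about preferences.
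For potential games the answer is classical:
in the absence of ties, their preference graphs are the acyclic ones \cite{MS96}.
This is a severe restriction, met by a super-exponentially small fraction of games with many players \cite{JSST23}.

Harmonic games were introduced by Candogan et al.\ \cite{CMOP11} as the complement of potential games, and were generalized by Abdou et al.\ \cite{APSV22}.
Their interest for learning comes from the work of Legacci, Mertikopoulos, Papadimitriou, Piliouras and Pradelski \cite{LMPPP24}.
These authors proved that, in every harmonic game, follow-the-regularized-leader (FTRL) is Poincar\'e recurrent in continuous time, and an extrapolated variant converges to the set of Nash equilibria in discrete time;
see \cite{Laz26} for later work on rates.

Preferences enter \cite{LMPPP24} at one point.
The definition in \cite{APSV22} has an extra parameter, called a comeasure, which Legacci et al.\ remove by a rescaling of payoffs that leaves the preference graph unchanged.
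There are many other ways of changing payoffs without changing preferences, and this leads to the question we study:
\begin{center}
\itshape
Which games have the same preferences as a harmonic game?
\end{center}

In a harmonic game, the weighted deviation gains form a circulation, so the preference graph is strongly connected.
Since strong connectivity is the natural opposite of acyclicity, one may guess that it is also sufficient.
The guess is correct when every player has two actions.
With more actions, the gains of a player against fixed opponents must be differences of a single payoff vector, and a circulation has no reason to respect this.

Our contributions, for games with $N$ players and $k$ actions each, are as follows.
\begin{enumerate}
\item
We show that the guess is almost always wrong when $N\le(1-\eps)k/\log k$, and almost always right when $N\ge(1+\eps)k/\log k$.
In the second regime, up to an exponentially small fraction of exceptions, a preference graph is harmonic if and only if it has no sink and no source.
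The harmonic measure can be taken to be uniform, or prescribed almost arbitrarily.
\item
At the same threshold, the fraction of games with the preferences of an $N$-player zero-sum game jumps from $0$ to $1$.
\item
Above the threshold, we determine which typical preference graphs are compatible with Poincar\'e recurrence.
We also show that, on these same graphs, a comeasure can destroy recurrence.
\end{enumerate}

The closest work on realizability is that of Biggar and Shames.
They characterized the preference graphs of \emph{two-player} zero-sum games as those which become acyclic when one player's arcs are reversed \cite{BS23}, and proved strong connectivity when such a game has a fully mixed equilibrium \cite{BS24}.
Connectivity in random games has been studied by Amiet et al.\ \cite{ACSZ21} and Johnston et al.\ \cite{JSST23,JSST26}.
Those results concern paths in the graph, whereas realizability asks for the simultaneous solution of $k^N$ equations under order constraints.
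On the dynamic side, Abbadi, Laraki and Mertikopoulos \cite{ALM26} showed that strong connectivity rules out proper attractors of steep FTRL dynamics, and gave examples in which preferences do not determine stability.
To our knowledge, the threshold has not been identified before, for either harmonic or zero-sum games.

\section{Preliminaries}

\subsection{Finite games and preference graphs}

There are $N\ge2$ players, each with action set $\Z_k=\{0,\dots,k-1\}$, where $k\ge2$.
We write $\cA=\Z_k^N$ for the set of action profiles, $n=k^N$ for its size, and $u_i\colon\cA\to\R$ for the payoff of player $i$, extended multilinearly to mixed strategies.
A game is \emph{zero-sum} if $\sum_iu_i=0$.
Logarithms are natural.

A \emph{line} of player $i$ is a set of $k$ profiles obtained by fixing the actions of all other players.
There are $L=Nk^{N-1}$ lines in total, and two distinct profiles are \emph{adjacent} if they share one.
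Suppose that each $u_i$ takes distinct values on each line of player $i$.
The \emph{preference graph} of $u$ then has an arc $\alpha\to\beta$ whenever $\alpha$ and $\beta$ share a line of some player $i$ and $u_i(\beta)>u_i(\alpha)$.
We say that $u$ \emph{realizes} this graph.
A \emph{sink} is a profile with no outgoing arc, that is, a pure Nash equilibrium;
a \emph{source} is a profile with no incoming arc.

A preference graph is simply a choice of a linear order on each line, so there are $(k!)^L$ of them.
Throughout, $G$ denotes a uniformly random one.
Equivalently, $G$ is the preference graph of a game with i.i.d.\ payoffs drawn from a continuous distribution.

\subsection{Harmonic games}

Following \cite{APSV22,LMPPP24}, a game is \emph{harmonic} with \emph{measure} $\mu\in(0,\infty)^{Nk}$ if
\begin{equation}
\label{eq:HG}\tag{HG}
\sum_{i=1}^N\sum_{\beta_i\in\Z_k}\mu_{i\beta_i}\,[u_i(\alpha)-u_i(\beta_i;\alpha_{-i})]=0
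\qquad\text{for all }\alpha\in\cA.
\end{equation}
The \emph{uniform} measure $\mu\equiv1$ gives the games of \cite{CMOP11}.
We write $m_i=\sum_{\beta_i}\mu_{i\beta_i}$, $q_i=\mu_i/m_i$ and $q(\alpha)=\prod_iq_{i\alpha_i}$.
The pair $(m,q)$ is the game's \emph{strategic center}, and $q$ is a Nash equilibrium.

\begin{definition}
A preference graph is \emph{$\mu$-harmonic} if it is realized by a harmonic game with measure $\mu$, and \emph{harmonic} if this holds for some $\mu$.
It is \emph{zero-sum} if it is realized by a zero-sum game.
\end{definition}

The following facts come from the flow interpretation of \cite{CMOP11}, and are proved in Appendix~\ref{app:graphs}.

\begin{proposition}
\label{prop:basic}
Every harmonic preference graph is strongly connected and zero-sum.
If $k=2$, every strongly connected preference graph is $\mu$-harmonic for every $\mu$.
\end{proposition}

\section{Ordinal analysis: A sharp threshold}

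\subsection{Main results}

Our main theorem locates the transition.

\begin{theorem}
\label{thm:main}
Fix $\eps\in(0,1)$.
\begin{enumerate}[\upshape(a)]
\item
If $N\le(1-\eps)k/\log k$ and $\log k\ge2/\eps$, then
\[
\PP(G\text{ is harmonic})\le\PP(G\text{ is zero-sum})\le2\exp(-\eps^2k^N/8).
\]
\item
There are $c>0$ and $N_0$, depending only on $\eps$, with the following property.
If $N\ge N_0$ and $N\ge(1+\eps)k/\log k$, then, with probability at least $1-e^{-cN}$, the graph $G$ is zero-sum, and it is uniformly harmonic unless it has a sink or a source.
Moreover,
\[
\bigl|\PP(G\text{ is harmonic})-e^{-2}\bigr|\le e^{-cN}.
\]
For each such $N$ and $k$, the uniform measure may be replaced by any fixed $\mu$ outside a Lebesgue null set.
\end{enumerate}
\end{theorem}

Part (a) allows the measure to depend on $G$, and part (b) covers both fixed and growing $k$.
Together they show that the freedom to choose $\mu$ does not move the threshold to first order.
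The last assertion also shows that, above the threshold, preferences say essentially nothing about the location of the strategic center.

Conditioning on strong connectivity settles the guess made in the introduction.

\begin{corollary}
\label{cor:sc}
Fix $\eps\in(0,1)$.
Along any sequence of pairs $(N,k)$ with $k^N\to\infty$,
\[
\PP(G\text{ is harmonic}\mid G\text{ is strongly connected})\longrightarrow
\begin{cases}
0&\text{if }N\le(1-\eps)k/\log k,\\
1&\text{if }N\ge(1+\eps)k/\log k.
\end{cases}
\]
\end{corollary}

Thus potential and harmonic games are of very different sizes from an ordinal viewpoint.
With many players, almost no game has the preferences of a potential game, while about $13.5\%$ have those of a harmonic game.

\subsection{From preferences to permutations}
\label{sec:method}

Adding a constant to a player's payoffs along one of her lines changes neither the preference graph nor \eqref{eq:HG}.
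We may therefore work in the Euclidean space
\[
\cE=\Bigl\{u=(u_\ell)_\ell:\ u_\ell\in\R^\ell,\ \textstyle\sum_{\alpha\in\ell}u_\ell(\alpha)=0\text{ for every line }\ell\Bigr\},
\]
where $u_\ell$ is the restriction to $\ell$ of the payoff of the player who owns $\ell$.
The realizations of $G$ form an open cone $C_G\subseteq\cE$, and the question is whether this cone meets a given subspace.

To answer it, we pass to a different random object.
Choose an independent, uniformly random permutation $\sigma_\ell$ of each line $\ell$, and let
\[
F=\{u\in\cE:\ u_\ell\text{ is constant on each cycle of }\sigma_\ell,\text{ for every }\ell\}.
\]
Zaslavsky's formula for the number of regions of an arrangement \cite{Zas75} can then be written as follows.

\begin{proposition}
\label{prop:parity}
For every linear subspace $\cV\subseteq\cE$,
\[
\PP(C_G\cap\cV\ne\varnothing)=\EE\bigl[(-1)^{\codim(\cV+F)}\bigr].
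\]
\end{proposition}

For subspaces in general position, this is a chamber count of the kind used by Kabluchko, Vysotsky and Zaporozhets \cite{KVZ17}.
In that case a threshold follows by comparing dimensions, as in conic integral geometry \cite{ALMT14}, and the same comparison proves Theorem~\ref{thm:main}(a).
It cannot prove part (b).
The harmonic subspace is not in general position, and the limit $e^{-2}$ is a trace of this.

For the uniformly harmonic games, the codimension in Proposition~\ref{prop:parity} turns out to be $\dim K-1$, where
\[
K=\{\phi\in\R^\cA:\ \text{on each line $\ell$, all cycles of $\sigma_\ell$ have the same $\phi$-average}\}.
\]
A random permutation of $k$ points has about $\log k$ cycles.
So $K$ is cut out by about $Nk^{N-1}\log k$ equations in $k^N$ unknowns, which explains the value $k/\log k$.

Since we need the parity of $\dim K$, an approximate rank computation is of no use.
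Call a profile \emph{isolated} if $\sigma_\ell$ is a single $k$-cycle on each of the $N$ lines through it.
Constants belong to $K$, and so do the indicators of isolated profiles.
Our main technical result says that they typically span $K$.

\begin{theorem}
\label{thm:rank}
For every $\eps\in(0,1)$ there are $c>0$ and $N_0$ such that, if $N\ge N_0$ and $N\ge(1+\eps)k/\log k$, the following holds with probability at least $1-e^{-cN}$.
The isolated profiles are pairwise non-adjacent, there are fewer than $k^{N-1}$ of them, and their indicators together with the constant function form a basis of $K$.
\end{theorem}

For $k=2$, $\dim K$ is the number of components of bond percolation on the hypercube at density $1/2$.
In that case the picture is classical \cite{ES79}, as is the link between percolation and random orientations \cite{McD81,ACSZ21}.
For larger $k$, the equations involve averages, and $K$ is no longer determined by connectivity.

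The proof, in Appendix~\ref{app:rank}, has three stages.
First, a line on which the solution space remains far from constant must remove almost $\log k$ dimensions from it.
Second, the number of dimensions available for removal is controlled by a spanning tree of lines, which contains only about a $1/N$ fraction of all lines.
Comparing the two shows that the solutions are constant on all but an exponentially small fraction of lines.
Third, the independence of disjoint subgames eliminates all remaining defects except isolated profiles.

The number of isolated profiles is approximately Poisson with mean $1$, so $G$ is uniformly harmonic with probability close to $\sum_j(-1)^je^{-1}/j!=e^{-2}$.
The number of sinks and sources is approximately Poisson with mean $2$, so the probability of having none is also close to $e^{-2}$.
The first event is contained in the second, and hence the two nearly coincide.
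The details are in Appendix~\ref{app:main}.

\section{Dynamic analysis: Recurrence and the role of comeasures}

The continuous-time FTRL dynamics are
\begin{equation}
\label{eq:FTRL}\tag{FTRL}
\dot y_{i\alpha_i}=u_i(\alpha_i;x_{-i}),\qquad
x_i=\operatorname*{arg\,max}_{p\in\Delta(\Z_k)}\{\langle y_i,p\rangle-h_i(p)\}.
\end{equation}
Here each regularizer $h_i$ is continuous and strongly convex on the simplex, and smooth on its relative interior.
The entropic regularizer gives the replicator dynamics
\begin{equation}
\label{eq:RD}\tag{RD}
\dot x_{i\alpha_i}=x_{i\alpha_i}[u_i(\alpha_i;x_{-i})-u_i(x)].
\end{equation}
The dynamics are \emph{Poincar\'e recurrent} if, for almost every initial condition, $x(t_j)\to x(0)$ along some sequence $t_j\to\infty$.
By \cite[Theorem~2]{LMPPP24}, this holds for \eqref{eq:FTRL} in every harmonic game.

A \emph{comeasure} is a family of positive weights $\gamma_i(\alpha_{-i})$, one for each line.
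A game $u$ is \emph{$(\mu,\gamma)$-harmonic} in the sense of \cite{APSV22} if the rescaled payoffs $\gamma_iu_i$ satisfy \eqref{eq:HG}.

\begin{theorem}
\label{thm:learning}
If a preference graph has a sink or a source, then \eqref{eq:RD} is not Poincar\'e recurrent in any of its realizations.
Conversely, in the setting of Theorem~\ref{thm:main}\textup{(b)}, with probability at least $1-e^{-cN}$, either $G$ has a sink or a source, or it has both of the following:
\begin{enumerate}[\upshape(a)]
\item
a realization in which \eqref{eq:FTRL} is Poincar\'e recurrent for every choice of regularizers;
\item
a $(\mu,\gamma)$-harmonic realization in which a nonempty open set of fully mixed initial conditions converges under \eqref{eq:RD} to a two-dimensional face of the strategy space.
\end{enumerate}
\end{theorem}

For a typical game above the threshold, then, no test based on preferences can rule out recurrence, apart from finding a sink or a source.
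No such test can guarantee it either.
Part (b) also shows that, although a comeasure is invisible in the preference graph, the recurrence theorem of \cite{LMPPP24} does not extend to general comeasures.
The proof, in Appendix~\ref{app:main}, rescales only $N-2$ of the $Nk^{N-1}$ lines.

\section{Concluding remarks}

Theorem~\ref{thm:main} determines the critical number of players to first order.
The expected number of equations defining $K$ is exactly $Nk^{N-1}(H_k-1)$, where $H_k=1+\frac12+\dots+\frac1k$.
We conjecture that the transition for uniformly harmonic graphs occurs at $N=k/(H_k-1)+O(1)$.
Our proof discards the shortest and longest cycles on most lines, so it does not reach this precision.

Two other questions remain open.
One is whether a typical harmonic graph above the threshold is $\mu$-harmonic for all $\mu$ simultaneously, as happens when $k=2$.
The other is algorithmic.
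For a given $\mu$, a realization can be found by linear programming, but we do not know the complexity of deciding whether some $\mu$ works.

\appendix
\numberwithin{equation}{section}

\section{Harmonic games and preference graphs}
\label{app:graphs}

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
For distinct $\alpha,\beta$ on a line of player $i$, put
\[
f(\alpha,\beta)=q(\alpha)\,\mu_{i\beta_i}\,[u_i(\beta)-u_i(\alpha)].
\]
Since $q(\alpha)\mu_{i\beta_i}=q(\beta)\mu_{i\alpha_i}$, the function $f$ is antisymmetric.
It is positive exactly on the arcs of the preference graph, and \eqref{eq:HG} says that $\sum_\beta f(\alpha,\beta)=0$ for all $\alpha$.
So, in a harmonic game, $f$ is a positive circulation and every arc lies on a directed cycle.
The underlying undirected graph is connected, and strong connectivity follows.

The payoffs $m_i[u_i(\alpha)-u_i(q_i;\alpha_{-i})]$ realize the same graph, and they sum to zero by \eqref{eq:HG}.

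Finally, let $k=2$.
A strongly connected graph carries a positive circulation $f$, obtained by adding directed cycles that cover all arcs.
Each line is a single arc, so the display can be solved for the payoff difference on each line separately.
\end{proof}

For Corollary~\ref{cor:sc}, we need a crude lower bound on the probability of strong connectivity.

\begin{lemma}
\label{lem:sc}
If $k\ge3$, then $\PP(G\text{ is strongly connected})\ge(2k^2)^{-k^{N-1}}$.
\end{lemma}

\begin{proof}
Let $r=k^{N-1}$, and list $\Z_k^{N-1}$ cyclically as $z_1,\dots,z_r$ so that consecutive elements differ in one coordinate (a cyclic Gray code).
Choose $b_1,\dots,b_r\in\{0,1,2\}$ with $b_j\ne b_{j+1}$, indices being taken modulo $r$.
Require, for every $j$, that $b_{j-1}$ and $b_j$ be the worst and best replies of player $1$ to $z_j$, and that $(b_j,z_j)\to(b_j,z_{j+1})$ be an arc.
Then the best profile of each line of player $1$ points to the worst profile of the next, so $G$ is strongly connected.

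The conditions on player $1$ have probability $[k(k-1)]^{-r}$.
The $r$ prescribed arcs belong to other players and are vertex-disjoint, so they contribute an independent factor $2^{-r}$.
\end{proof}

\section{Counting chambers with cycles}
\label{app:chambers}

\subsection{The parity formula}

We use Zaslavsky's theorem in Whitney's form \cite{Zas75}, \cite[Lecture~2]{Sta07}.
If $(f_e)_{e\in E}$ is a finite family of linear forms on a real vector space, the number of sign vectors in $\{+,-\}^E$ that they attain is
\begin{equation}
\label{eq:zas}
\sum_{S\subseteq E}(-1)^{|S|-\rank\{f_e:\,e\in S\}}.
\end{equation}
Proportional forms are allowed.
If some form vanishes identically, both quantities are zero.

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Apply \eqref{eq:zas} on $\cV$ to the forms $u_\ell(\alpha)-u_\ell(\beta)$, one for each adjacent pair $\{\alpha,\beta\}$.
The result is the number of preference graphs realized in $\cV$.

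Group the sets $S$ according to the partitions $\pi=(\pi_\ell)$, where $\pi_\ell$ consists of the connected components of the graph formed by $S$ on $\ell$.
Let $F_\pi\subseteq\cE$ be the space of games that are constant on the blocks of each $\pi_\ell$.
The rank of $S$ on $\cV$ is
\[
\dim\cV-\dim(\cV\cap F_\pi)=\codim F_\pi-\codim(\cV+F_\pi),
\]
and $\codim F_\pi=\sum_B(|B|-1)$, the sum being over all blocks.
The sum of $(-1)^{|S|}$ over the connected graphs $S$ with vertex set $B$ is $(-1)^{|B|-1}(|B|-1)!$, the M\"obius number of the partition lattice.
Hence \eqref{eq:zas} equals
\[
\sum_\pi(-1)^{\codim(\cV+F_\pi)}\prod_B(|B|-1)!\,.
\]
The product counts the families $(\sigma_\ell)$ whose cycle partition is $\pi$.
Dividing by $(k!)^L$ gives the claim.
\end{proof}

The number of cycles of a uniform permutation of $k$ points is distributed as a sum of independent Bernoulli variables with means $1,\frac12,\dots,\frac1k$ \cite[Section~3.1]{Pit06}.
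Therefore $Y=\dim F$ is distributed as a sum of independent Bernoulli variables, and $\EE Y=L(H_k-1)\le L\log k$.
One of these variables has mean $\frac12$, so $\EE(-1)^Y=0$.

The next bound is the usual comparison with a subspace in general position; cf.\ \cite[Section~3]{KVZ17}.

\begin{lemma}
\label{lem:generic}
If $\cV$ has codimension $d$, then $\PP(C_G\cap\cV\ne\varnothing)\le2\,\PP(Y>d)$.
\end{lemma}

\begin{proof}
The cones $C_G$ are open and finite in number.
So every subspace $\cV'$ of codimension $d$ close enough to $\cV$ meets all the cones that $\cV$ meets.
Choose $\cV'$ in general position with respect to all the spaces $F_\pi$.
By Proposition~\ref{prop:parity}, the probability is then at most
\[
\EE(-1)^{\max\{d-Y,0\}}=\EE\bigl[(-1)^{\max\{d-Y,0\}}-(-1)^{d-Y}\bigr]\le2\,\PP(Y>d).\qedhere
\]
\end{proof}

\subsection{The harmonic and zero-sum subspaces}

Let $\cH\subseteq\cE$ be the space of uniformly harmonic games.
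Let $\cZ\subseteq\cE$ be the space of games that become zero-sum after adding suitable constants along lines.
Thus $G$ is uniformly harmonic if and only if $C_G$ meets $\cH$, and zero-sum if and only if $C_G$ meets $\cZ$.
Let $W\subseteq\R^\cA$ be the space of functions with zero sum on every line.
It is a tensor product of $N$ spaces of dimension $k-1$.

\begin{lemma}
\label{lem:dual}
We have
\[
\codim(\cH+F)=\dim K-1,\qquad\codim\cZ=(k-1)^N,\qquad\codim(\cZ+F)=\dim(K\cap W).
\]
\end{lemma}

\begin{proof}
Define $M\colon\cE\to\R^\cA$ by $Mu=\sum_iu_i$, so that $\cH=\ker M$.
Its adjoint is $(M^*\phi)_\ell=\phi|_\ell-\bar\phi_\ell$, where $\bar\phi_\ell$ is the average of $\phi$ on $\ell$.
The kernel of $M^*$ consists of the constants.
An element of $\cE$ is orthogonal to $F$ exactly when it sums to zero on every cycle, so $M^*\phi\in F^\perp$ if and only if $\phi\in K$.
Hence $(\cH+F)^\perp=M^*K$.

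Next, $u\in\cZ$ if and only if $Mu$ is a linear combination of indicators of lines, that is, $Mu\in W^\perp$.
Hence $\cZ^\perp=M^*W$ and $(\cZ+F)^\perp=M^*(K\cap W)$.
Since $M^*$ is injective on $W$, the claims follow.
\end{proof}

\section{The rank of the cycle equations}
\label{app:rank}

In this appendix, $\eps\in(0,1)$ is fixed and $N\ge(1+\eps)k/\log k$.
Since $\log k\le\sqrt k$, we have $k\le N^2$, and then $k\le2N\log N$.
Implicit constants depend only on $\eps$.
We write $e^{-\Omega(N)}$ for a quantity bounded in absolute value by $e^{-cN}$ for all $N\ge N_0$, where $c>0$ and $N_0$ depend only on $\eps$.
Put $\eta=\eps/20$, so that
\begin{equation}
\label{eq:eta}
1-8\eta>(1+\eps)^{-1}.
\end{equation}

\subsection{The effect of a single line}

For a subspace $U\subseteq\R^\cA$ and a line $\ell$, define
\[
\supp_\ell U=\{\alpha\in\ell:\ \phi(\alpha)\ne\bar\phi_\ell\text{ for some }\phi\in U\}.
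\]
This set increases with $U$, and it is empty exactly when every element of $U$ is constant on $\ell$.
A real vector space is not a finite union of proper subspaces, so a single $\phi\in U$ satisfies $\phi(\alpha)\ne\bar\phi_\ell$ for all $\alpha\in\supp_\ell U$.

In the next three lemmas, $U$ is deterministic.
We write $U'$ for the subspace of those $\phi\in U$ for which $\phi-\bar\phi_\ell$ sums to zero on every cycle of $\sigma_\ell$, and we put $D=\dim U-\dim U'$.

\begin{lemma}
\label{lem:half}
If $\supp_\ell U\ne\varnothing$, then $\PP(D=0)\le\frac12$.
\end{lemma}

\begin{proof}
Take $\phi\in U$ nonconstant on $\ell$.
Let $\psi\in\cE$ have component $\phi|_\ell-\bar\phi_\ell$ on $\ell$, and component zero on all other lines.
If $D=0$, then $F\subseteq\psi^\perp$.
Proposition~\ref{prop:parity}, applied to the hyperplane $\psi^\perp$, gives $0\le1-2\,\PP(F\subseteq\psi^\perp)$.
\end{proof}

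When the support is large, many more dimensions are lost.
To prove this we use two standard facts.
\begin{itemize}
\item
\emph{Paintbox representation} \cite[Sections~3.1--3.2]{Pit06}.
Give the points of $\ell$ independent uniform marks $\xi_\alpha\in(0,1)$.
Cut $(0,1)$ at the points of an independent Poisson process $\Xi$ of intensity $dx/x$, which is uniform stick-breaking.
Grouping the points whose marks lie in the same interval gives a partition distributed as the cycle partition of $\sigma_\ell$.
\item
\emph{Kolmogorov--Rogozin inequality} \cite{Rog61}.
If $a_1,\dots,a_r$ are nonzero reals and $B_1,\dots,B_r$ are independent Bernoulli variables of mean $p\le\frac12$, then $\PP(\sum_ja_jB_j=b)\le C/\sqrt{rp}$ for every $b\in\R$, where $C$ is an absolute constant.
\end{itemize}

\begin{lemma}
\label{lem:heavy}
For all sufficiently large $k$, uniformly in $U$,
\[
\EE\bigl[e^{-\eta D}\,\one\{|\supp_\ell U'|>k^{1-\eta}\}\bigr]\le4k^{-\eta(1-5\eta)}.
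\]
\end{lemma}

\begin{proof}
Write $s=k^{1-\eta}$.
We reveal the paintbox from left to right at the points
\[
x_j=k^{-1+2\eta}e^{\eta j},\qquad0\le j\le J=\lfloor(1-4\eta)\eta^{-1}\log k\rfloor.
\]
Note that $x_J\le k^{-2\eta}$.
Let $\cF_j$ be generated by $\Xi\cap(0,x_j]$ and the pairs $(\alpha,\xi_\alpha)$ with $\xi_\alpha\le x_j$.
Let $U_j$ consist of those $\phi\in U$ that satisfy
\begin{equation}
\label{eq:cut}
\sum_{\alpha\in\ell:\ \xi_\alpha\le y}(\phi(\alpha)-\bar\phi_\ell)=0
\end{equation}
for every $y\in\Xi\cap(0,x_j]$.
The spaces $U_j$ are $\cF_j$-measurable and decreasing, and they contain $U'$.
Put $D_j=\dim U_{j-1}-\dim U_j$.
Let $E_j\in\cF_j$ be the event that $|\supp_\ell U_j|>s$ and at most $s/2$ marks lie in $(0,x_j]$.
These events decrease with $j$.

Condition on $\cF_{j-1}$, and suppose that $E_{j-1}$ holds.
Choose $\phi\in U_{j-1}$ such that $\phi-\bar\phi_\ell$ is nonzero at more than $s$ points of $\ell$.
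At least $s/2$ of these points have unrevealed marks.
With probability $1-e^{-\eta}(1+k^{-\eta/2})$, the process $\Xi$ has a point in $\bigl((1+k^{-\eta/2})x_{j-1},x_j\bigr]$;
let $y$ be the first one.
Given $y$, the unrevealed marks fall below $y$ independently, with probability
\[
p=\frac{y-x_{j-1}}{1-x_{j-1}}\in\bigl[k^{-1+3\eta/2},\,k^{-2\eta}\bigr].
\]
Since $sp\ge k^{\eta/2}$, the Kolmogorov--Rogozin inequality shows that $\phi$ satisfies \eqref{eq:cut} at $y$ with probability $O(k^{-\eta/4})$.
Thus, on $E_{j-1}$,
\[
\PP(D_j\ge1\mid\cF_{j-1})\ge1-e^{-\eta}-O(k^{-\eta/4}).
\]
Because $(1-e^{-\eta})^2>\eta^2(1-\eta)$, it follows for large $k$ that $\EE[e^{-\eta D_j}\mid\cF_{j-1}]\le e^{-\eta^2(1-\eta)}$ on $E_{j-1}$.
Iterating and using $D\ge D_1+\dots+D_J$, we get
\[
\EE[e^{-\eta D}\one_{E_J}]\le e^{-\eta^2(1-\eta)J}\le2k^{-\eta(1-5\eta)}.
\]
If $|\supp_\ell U'|>s$ but $E_J$ fails, then more than $s/2$ marks lie below $k^{-2\eta}$.
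By Markov's inequality, this has probability at most $2k^{-\eta}$.
Adding the two bounds proves the lemma.
\end{proof}

We now combine the two estimates.
Choose $k_0=k_0(\eps)$ so that, for $k\ge k_0$, Lemma~\ref{lem:heavy} applies and
\[
k\ge1/\eta,\qquad(1-6\eta)\log k\ge\tfrac14,\qquad4k^{-\eta^2}\le1-e^{-\eta/8}.
\]
Set $s=k^{1-\eta}$ if $k\ge k_0$, and $s=k$ otherwise.
Define a nondecreasing weight on $\{0,\dots,k\}$ by
\[
g(j)=\begin{cases}
0&\text{if }j=0,\\
\eta/4&\text{if }1\le j\le s,\\
\eta(1-6\eta)\log k&\text{if }j>s.
\end{cases}
\]
The last case does not occur when $k<k_0$.

\begin{lemma}
\label{lem:line}
For every $U$, we have $\EE\exp\bigl(g(|\supp_\ell U'|)-\eta D\bigr)\le1$.
\end{lemma}

\begin{proof}
If $\supp_\ell U$ is empty, the exponent is zero.
Otherwise, by Lemma~\ref{lem:half}, the event $|\supp_\ell U'|\le s$ contributes at most
\[
e^{\eta/4}\,\frac{1+e^{-\eta}}2=e^{-\eta/4}\cosh(\eta/2)\le e^{-\eta/8}.
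\]
The complementary event is empty if $k<k_0$.
If $k\ge k_0$, it contributes at most $4k^{-\eta^2}$ by Lemma~\ref{lem:heavy}.
\end{proof}

\subsection{Most profiles are tied together}

Write $\alpha\sim\beta$ if $\phi(\alpha)=\phi(\beta)$ for every $\phi\in K$.
The following lemma is where the threshold is used.
Its second step is in the spirit of Karger's use of tree packings to count small cuts \cite{Kar00}.

\begin{lemma}
\label{lem:tied}
For all $\alpha,\beta\in\cA$, we have $\PP(\alpha\not\sim\beta)\le e^{-\Omega(N)}$.
\end{lemma}

\begin{proof}
We will bound the total weight $\Lambda=\sum_\ell g(|\supp_\ell K|)$.

\step{1}{Starting from a fixed subspace}
We claim that, for every deterministic subspace $U$ containing the constants,
\begin{equation}
\label{eq:super}
\EE\bigl[e^\Lambda\,\one\{K\subseteq U\}\bigr]\le e^{\eta(\dim U-1)}.
\end{equation}
List the lines as $\ell_1,\dots,\ell_L$, and let $U_j$ be the subspace of $U$ cut out by the equations of the first $j$ lines.
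The permutations are independent, so Lemma~\ref{lem:line} can be applied conditionally at each step.
This gives
\[
\EE\exp\Bigl(\sum_{j=1}^Lg(|\supp_{\ell_j}U_j|)-\eta(\dim U-\dim U_L)\Bigr)\le1.
\]
If $K\subseteq U$, then $K\subseteq U_j$ for all $j$, so the sum is at least $\Lambda$.
Since $\dim U_L\ge1$, the claim follows.

\step{2}{A spanning tree of small weight}
Let $\cT_0$ consist, for each $i$, of those lines of player $i$ on which players $1,\dots,i-1$ all play $0$.
Any profile can be joined to $(0,\dots,0)$ along lines of $\cT_0$, by setting its coordinates to $0$ in order.
Moreover, $|\cT_0|=\sum_ik^{N-i}\le n/(k-1)$.

Translations of $\cA$ and cyclic shifts of the players generate a group of order $Nn$ that acts transitively on lines.
We call the images of $\cT_0$ under this group \emph{trees}.
Put $N'=N(1-1/k)$.
A uniformly random image contains any given line with probability $|\cT_0|/L\le1/N'$.
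Hence, for every outcome of the permutations, some tree $\cT$ satisfies
\begin{equation}
\label{eq:tree}
\sum_{\ell\in\cT}g(|\supp_\ell K|)\le\Lambda/N'.
\end{equation}

\step{3}{Certificates}
Call a set $S\subseteq\ell$ \emph{admissible} if $|S|\le s$ or $S=\ell$.
A \emph{certificate} $\omega$ consists of a tree $\cT$ and an admissible set $S_\ell$ for each $\ell\in\cT$.
Define
\begin{gather*}
U_\omega=\{\phi\in\R^\cA:\ \phi(\alpha)=\bar\phi_\ell\text{ for all }\ell\in\cT\text{ and }\alpha\in\ell\setminus S_\ell\},\\
d_\omega=\sum_{\ell\in\cT}|S_\ell|,\qquad\Lambda_\omega=\sum_{\ell\in\cT}g(|S_\ell|).
\end{gather*}
A function that is constant on every line of a tree is constant on $\cA$.
So the map $\phi\mapsto(\phi|_\ell-\bar\phi_\ell)_{\ell\in\cT}$ has a one-dimensional kernel, and $\dim U_\omega-1\le d_\omega$.

For each outcome, choose $\cT$ as in \eqref{eq:tree}.
Take $S_\ell=\supp_\ell K$ if this set has at most $s$ elements, and $S_\ell=\ell$ otherwise.
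The resulting certificate satisfies $K\subseteq U_\omega$ and $\Lambda\ge N'\Lambda_\omega$.
Consequently,
\[
e^{\eta\Lambda}\le\sum_\omega e^{-(1-\eta)N'\Lambda_\omega}\,e^\Lambda\,\one\{K\subseteq U_\omega\}.
\]
The sum is over all certificates, so each $U_\omega$ in it is deterministic.
By \eqref{eq:super},
\begin{equation}
\label{eq:mgf}
\EE e^{\eta\Lambda}\le\sum_\omega e^{\eta d_\omega-(1-\eta)N'\Lambda_\omega}\le Nn\,(1+z)^{|\cT_0|},
\end{equation}
where $z$ is the sum of $\exp\bigl(\eta|S|-(1-\eta)N'g(|S|)\bigr)$ over the nonempty admissible subsets $S$ of one line.

\step{4}{Summing the contributions}
The sets with $1\le|S|\le s$ contribute at most $(1+ek)^s\,e^{-\eta N/16}$ to $z$.
This is $e^{-\Omega(N)}$, because $s\le\max\{k_0,(2N\log N)^{1-\eta}\}$ gives $s\log(1+ek)=o(N)$.
If $k\ge k_0$, there is one more term, namely $S=\ell$.
Its exponent is
\[
\eta k-\eta(1-\eta)(1-1/k)(1-6\eta)N\log k
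\le-\eta\Bigl(1-8\eta-\frac1{1+\eps}\Bigr)N\log k.
\]
By \eqref{eq:eta}, we conclude that $z\le e^{-\Omega(N)}$.

Jensen's inequality and \eqref{eq:mgf} now give $\eta\,\EE\Lambda\le\log(Nn)+nz$.
By symmetry, $\rho=\PP(\supp_\ell K\ne\varnothing)$ does not depend on $\ell$, and $\EE\Lambda\ge\eta L\rho/4$.
Any two profiles are joined by a path along at most $N$ lines, so
\[
\PP(\alpha\not\sim\beta)\le N\rho\le\frac{4k}{\eta^2}\Bigl(\frac{\log(Nn)}n+z\Bigr)\le e^{-\Omega(N)}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

Let $c$ be the exponent provided by Lemma~\ref{lem:tied} with $\eps/2$ in place of $\eps$, and put
\[
t=2+\lceil4c^{-1}\log k\rceil=O(\log N).
\]
For large $N$, we have $N-t\ge(1+\eps/2)k/\log k$.
So the lemma applies with exponent $c$ both to $N$ and to $N-t$ players.
Fix $\alpha^0\in\cA$, and let $R=\{\alpha:\alpha\not\sim\alpha^0\}$.

\step{1}{$R$ is small}
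We have $\EE|R|\le ne^{-cN}$ and $k^t=e^{O(\log^2N)}$.
By Markov's inequality, with probability $1-e^{-\Omega(N)}$,
\begin{equation}
\label{eq:small}
|R|<\tfrac12k^{N-t}.
\end{equation}

\step{2}{The components of $R$ are small}
Let $\cB\subseteq\cA$ be a subgame obtained by fixing the actions of $t$ players.
Define $\sim_\cB$ in the same way as $\sim$, using only the lines contained in $\cB$.
Every $\phi\in K$ satisfies the equations of these lines, so $\alpha\sim_\cB\beta$ implies $\alpha\sim\beta$.

Say that $\alpha\in\cB$ is \emph{stray in $\cB$} if its $\sim_\cB$-class has fewer than $|\cB|/2$ elements.
By Lemma~\ref{lem:tied} and Markov's inequality, this has probability at most $2e^{-c(N-t)}\le e^{-cN/2}$.
If \eqref{eq:small} holds, every $\alpha\in R\cap\cB$ is stray in $\cB$, since its class is contained in $R$.

Now fix $t$ distinct profiles.
They can be distinguished by $t-1$ coordinates or fewer:
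add coordinates one at a time, each time separating a pair not yet separated.
Hence they lie in $t$ disjoint subgames of the above kind.
These subgames use independent permutations, so all $t$ profiles are stray in their respective subgames with probability at most $e^{-cNt/2}\le k^{-2N}$.

Walking around a spanning tree shows that there are at most $n(Nk)^{2t}$ sets of $t$ profiles that are connected under adjacency.
So the probability that \eqref{eq:small} holds and $R$ contains such a set is at most $k^{-N}(Nk)^{2t}\le e^{-\Omega(N)}$.
We may therefore assume that every component of $R$ has fewer than $t$ elements.

\step{3}{The components of $R$ are singletons}
We first observe that
\begin{equation}
\label{eq:single}
|\ell\cap R|=1\quad\Longrightarrow\quad\sigma_\ell\text{ is a single cycle}.
\end{equation}
Indeed, let $\ell\cap R=\{\alpha\}$.
Since $K$ contains the constants, some $\phi\in K$ has $\phi(\alpha^0)=0$ and $\phi(\alpha)\ne0$.
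This function vanishes outside $R$.
The cycle through $\alpha$ then has a nonzero average, while any other cycle of $\sigma_\ell$ would have average zero.

Suppose that $\alpha,\beta\in R$ are adjacent.
Their component has fewer than $t$ elements, so all but at most $2t$ of the $2N-1$ lines through $\alpha$ or $\beta$ meet $R$ in exactly one point.
By \eqref{eq:single}, the permutation on each such line is a single cycle.
A given permutation is a single cycle with probability $1/k$.
Hence the probability that some adjacent pair lies on so many such lines is at most
\[
nNk\cdot(2N)^{2t}\,k^{-(2N-1-2t)}=k^{-N}e^{O(\log^2N)}\le e^{-\Omega(N)}.
\]

\step{4}{Conclusion}
With probability $1-e^{-\Omega(N)}$, the bound \eqref{eq:small} holds and no two elements of $R$ are adjacent.
Every element of $R$ is then isolated, by \eqref{eq:single}.
Conversely, the indicator of an isolated profile belongs to $K$, so the profile is alone in its $\sim$-class.
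The class of $\alpha^0$ has more than one element, so every isolated profile lies in $R$.
Thus $R$ is the set of isolated profiles.
Every element of $K$ is constant outside $R$, and the theorem follows.
\qed

\section{Proofs of the main results}
\label{app:main}

\subsection{Proof of Theorem~\ref{thm:main}}

\step{1}{Below the threshold}
Under the hypotheses of (a),
\[
\EE Y\le Nk^{N-1}\log k\le(1-\eps)n,
\qquad
(k-1)^N\ge(1-N/k)\,n\ge(1-\eps/2)\,n.
\]
By Lemmas~\ref{lem:generic} and~\ref{lem:dual}, followed by Bernstein's inequality,
\[
\PP(G\text{ is zero-sum})\le2\,\PP(Y>\EE Y+\eps n/2)
\le2\exp\Bigl(-\frac{\eps^2n^2/4}{2\EE Y+\eps n/3}\Bigr)\le2e^{-\eps^2n/8}.
\]
Together with Proposition~\ref{prop:basic}, this proves (a).
From now on, we assume the hypotheses of (b).

\step{2}{Two Poisson approximations}
We use the Chen--Stein bound \cite[Theorem~1]{AGG89}, as is customary for pure equilibria \cite{RS00}.
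Let $(X_\alpha)$ be indicators, and suppose that $X_\alpha$ is independent of the family $(X_\beta)_{\beta\notin B_\alpha}$, where $\alpha\in B_\alpha$.
Then the total variation distance from $\sum_\alpha X_\alpha$ to the Poisson law with the same mean is at most
\[
2\sum_\alpha\sum_{\beta\in B_\alpha}\EE X_\alpha\,\EE X_\beta
+2\sum_\alpha\sum_{\beta\in B_\alpha\setminus\{\alpha\}}\EE[X_\alpha X_\beta].
\]
Take $B_\alpha$ to consist of $\alpha$ and its neighbors, so that $|B_\alpha|\le Nk$.
Let $X_\alpha$ indicate either that $\alpha$ is isolated, which has probability $1/n$, or that $\alpha$ is a sink or a source of $G$, which has probability $2/n$.
In both cases, $X_\alpha$ depends only on the lines through $\alpha$.
For adjacent profiles, ignoring the common line gives $\EE[X_\alpha X_\beta]\le4k^2/n^2$.
The bound is therefore $O(Nk^3/n)$.
Writing $I$ for the number of isolated profiles, we obtain
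\begin{equation}
\label{eq:poisson}
\EE(-1)^I=e^{-2}+e^{-\Omega(N)},
\qquad
\PP(G\text{ has no sink or source})=e^{-2}+e^{-\Omega(N)}.
\end{equation}

\step{3}{Harmonic realizations}
On the event of Theorem~\ref{thm:rank}, Lemma~\ref{lem:dual} gives $\codim(\cH+F)=I$.
By Proposition~\ref{prop:parity} and \eqref{eq:poisson}, $G$ is uniformly harmonic with probability $e^{-2}+e^{-\Omega(N)}$.
By Proposition~\ref{prop:basic},
\begin{equation}
\label{eq:chain}
\begin{aligned}
\{\text{uniformly harmonic}\}&\subseteq\{\text{harmonic}\}\\
&\subseteq\{\text{strongly connected}\}\subseteq\{\text{no sink or source}\}.
\end{aligned}
\end{equation}
The probabilities of the first and last events differ by $e^{-\Omega(N)}$.
So all four events agree outside a set of probability $e^{-\Omega(N)}$.

\step{4}{Zero-sum realizations}
On the event of Theorem~\ref{thm:rank}, let $\phi\in K\cap W$.
Then $\phi$ is constant outside the isolated profiles.
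Since $I<k^{N-1}$, some line contains no isolated profile, so this constant is zero.
Each line contains at most one isolated profile, so $\phi$ vanishes at those profiles too.
Thus $K\cap W=\{0\}$.
By Lemma~\ref{lem:dual} and Proposition~\ref{prop:parity}, $G$ is zero-sum with probability $1-e^{-\Omega(N)}$.

\step{5}{Other measures}
Let $M_\mu\colon\cE\to\R^\cA$ send $u$ to the left-hand side of \eqref{eq:HG}.
This map is linear in $\mu$, and it equals $kM$ for the uniform measure.
We have
\[
\codim(\ker M_\mu+F)=\rank M_\mu-\rank(M_\mu|_F).
\]
By the antisymmetry noted in Appendix~\ref{app:graphs}, the image of $M_\mu$ is orthogonal to the positive vector $(q(\alpha))_\alpha$.
If $u\in F$, then $M_\mu u$ also vanishes at every isolated profile.
Hence $\rank M_\mu\le n-1$, and $\rank(M_\mu|_F)\le n-1-I$ whenever $I<n$.

On the event of Theorem~\ref{thm:rank}, both bounds are attained by the uniform measure.
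Minors are polynomials in $\mu$, and $F$ takes finitely many values.
So there is a deterministic null set of measures outside which both bounds are attained throughout this event.
For any such $\mu$, the codimension again equals $I$, and Step~3 applies unchanged.
\qed

\subsection{Proof of Corollary~\ref{cor:sc}}

In the first regime, $k\to\infty$.
By Theorem~\ref{thm:main}(a) and Lemma~\ref{lem:sc}, the conditional probability is at most
\[
2\exp\bigl(-\eps^2k^N/8+k^{N-1}\log(2k^2)\bigr)\longrightarrow0.
\]
In the second regime, $N\to\infty$, and all the events in \eqref{eq:chain} have probability tending to $e^{-2}$.
\qed

\subsection{Proof of Theorem~\ref{thm:learning}}

\step{1}{Sinks and sources prevent recurrence}
Let $\alpha$ be a sink or a source, and put $V(x)=\prod_ix_{i\alpha_i}$.
Along fully mixed orbits of \eqref{eq:RD},
\[
\frac d{dt}\log V=\sum_i\sum_{\beta_i\ne\alpha_i}x_{i\beta_i}\,[u_i(\alpha_i;x_{-i})-u_i(\beta_i;x_{-i})].
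\]
For small $\delta>0$, this has a fixed strict sign on $\{V>1-\delta\}$.
For an orbit starting in this set, $V(x(t))$ therefore stays bounded away from $V(x(0))$ for $t\ge1$.
No such orbit is recurrent.

\step{2}{A recurrent realization}
By Theorem~\ref{thm:main}(b), except with probability $e^{-\Omega(N)}$, the graph $G$ has a sink, a source, or a uniformly harmonic realization $u$.
In the last case, (a) follows from \cite[Theorem~2]{LMPPP24}.

\step{3}{Finding a suitable square}
For $z\in\Z_k^{N-2}$, call the square $Q_z=\{0,1\}^2\times\{z\}$ \emph{good} if the following conditions hold.
\begin{enumerate}[(i)]
\item
For each $b\in\{0,1\}$, the best and second-best replies of player $1$ to $(b,z)$ are $b$ and $1-b$, and those of player $2$ to $(b,z)$ are $1-b$ and $b$.
\item
Each player $i\ge3$ is playing a best reply at one or more of the four profiles of $Q_z$.
\end{enumerate}
This has probability
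\[
[k(k-1)]^{-4}\bigl[1-(1-1/k)^4\bigr]^{N-2}\ge k^{-8}\Bigl(\frac3{2k}\Bigr)^{N-2}.
\]
Any two of the $k^{N-3}$ vectors $z$ with coordinate sum $0$ in $\Z_k$ differ in at least two coordinates.
No line meets two of the corresponding squares, so these squares are good independently.
Thus a good square exists except with probability $\exp(-k^{-9}(3/2)^{N-2})\le e^{-\Omega(N)}$.

\step{4}{Rescaling the payoffs}
Fix a good square.
By (i), the $2\times2$ game that $u$ induces on it has a unique equilibrium, which is fully mixed.
Let $x^*$ be the profile in which players $1$ and $2$ play this equilibrium and the others play $z$.

For each $i\ge3$, choose a line witnessing (ii), and multiply the payoffs of player $i$ on that line by a large constant.
The new game realizes $G$, and it is $(\mu,\gamma)$-harmonic with $\gamma$ equal to the reciprocal of the rescaling factors.
At $x^*$, every unused action now earns strictly less than its owner's payoff at $x^*$.
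For players $1$ and $2$ this follows from (i).
For the others it follows from the rescaling, since every profile of $Q_z$ has positive probability.

Let $\zeta(x)$ be the total mass that the players put on these unused actions.
Near $x^*$, the dynamics \eqref{eq:RD} give $\dot\zeta\le-\kappa\zeta$ for some $\kappa>0$.
For $i=1,2$, put $w_i=x_{i0}/(x_{i0}+x_{i1})$, and let $w_i^*$ be its value at $x^*$.
By (i), there are $a_1,a_2>0$ such that
\begin{align*}
\dot w_1&=w_1(1-w_1)\,[\,a_1(w_2-w_2^*)+O(\zeta)],\\
\dot w_2&=w_2(1-w_2)\,[-a_2(w_1-w_1^*)+O(\zeta)],
\end{align*}
with implicit constants depending on the game.
Let $\Phi=a_2\KL(w_1^*\,\|\,w_1)+a_1\KL(w_2^*\,\|\,w_2)$, where $\KL$ is the binary relative entropy.
Since $\partial_w\KL(w^*\,\|\,w)=(w-w^*)/[w(1-w)]$, the leading terms cancel and $\dot\Phi=O(\zeta)$.

For large $C$, the function $\Phi+C\zeta$ is therefore nonincreasing along orbits near $x^*$, and it has a strict minimum at $x^*$.
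Orbits that start close enough to $x^*$ remain in the neighborhood where these estimates hold, and $\zeta\to0$ along them.
They thus converge to the face spanned by $Q_z$, which proves (b).
\qed

\end{document}
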